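# A NEARLY QUADRATIC GAP BETWEEN FILTERS AND MERIT FUNCTIONS ON SMOOTH QUASICONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare step acceptance tests by asking how fast a method can be when its steps are arbitrary but derivatives are available only at accepted points. The problem is to minimize $t$ subject to $c(x,t)\le 0$, where $c$ is convex and smooth in $x$ and decreasing in $t$. Let $1/\kappa$ be the normalized tolerance on feasibility and $\delta$ the tolerance on the objective. With the filter of Fletcher and Leyffer, $O(\sqrt\kappa\,\log(1/\delta))$ iterations suffice. In high dimension and for polynomially small $\delta$, every deterministic method started at the given point needs $\Omega(\kappa/\log\kappa)$ iterations if it uses the convex filter of Gomes with all iterates stored. The same holds for a merit function whose penalty parameter is nondecreasing from a prescribed positive value. The lower bound is tight up to the logarithm. When $c$ is jointly convex, the convex filter also admits the faster rate.

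**Key words.** nonlinear programming, merit functions, filter methods, lower complexity bounds, acceleration.

**AMS subject classifications.** 65K05, 90C26, 90C30, 90C60

## 1. Introduction

We study the nonlinear program

$$
\text{minimize } t\quad\text{subject to } c(x,t)\le 0,\quad x\in\mathbb R^n,\quad 0\le t\le 1, \tag{1.1}
$$

under the following assumptions.

**A1.** $c$ is continuously differentiable and $\partial c/\partial t<0$.

**A2.** For every $t$, the function $c(\cdot,t)$ is convex and has an $L$-Lipschitz gradient.

**A3.** There is a solution $(x^*,t^*)$ with $\|x^*\|\le D$, and $c(0,0)\le LD^2$.

This is the usual format of quasiconvex optimization [1, §4.2.5]. The feasible set need not be convex, but every KKT point is a global solution.

We measure infeasibility by $h=\max\{c,0\}$. A point is an *$(\varepsilon,\delta)$-solution* if $h(x,t)\le\varepsilon$ and $t\le t^*+\delta$. Throughout,

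$$\kappa=LD^2/\varepsilon\ge1,\qquad 0<\delta<1 .$$

The starting point is $(0,0)$, and we suppose that $c(0,0)>\varepsilon$.

**1.1. Merit functions.** The classical way of judging a trial point is to require a decrease in a weighted sum of the objective and the infeasibility. The weight, or penalty parameter, is raised when necessary and never lowered [13]. A large weight is known to shorten the steps, and several authors have relaxed the rule for this reason [4, 11].

**1.2. The filter and the convex filter.** Fletcher and Leyffer [9] removed the weight. Their filter rejects a point only if an earlier iterate is at least as good in both objective and infeasibility. Global convergence is analyzed in [8].

Gomes [10] regarded this test as too tolerant. He proposed accepting only points below the convex piecewise linear function determined by earlier iterates. We call this test the *convex filter*. It amounts to choosing a new penalty parameter at each iteration and asking the trial point to beat all stored points for that parameter.

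**1.3. Motivation and structure of the paper.** Is one of these tests really better than the others? The comparisons in [9, 10] are numerical, so they also reflect how the steps were computed. The complexity results we know either concern particular algorithms or bound all algorithms regardless of their acceptance test; see [2] and the survey in [6]. We know of no result showing that a test limits the speed of *every* method that uses it.

We prove such a result. In the model of section 2, the following numbers of iterations are sufficient or necessary for (1.1).

| Test | Sufficient | Necessary |
|---|---|---|
| Filter | $O(\sqrt\kappa\log(1/\delta))$ | |
| Convex filter | $80\kappa$ | $\Omega(\kappa/\log\kappa)$ |
| Merit function | $80\kappa$ | $\Omega(\kappa/\log\kappa)$ |
| Convex filter, $c$ jointly convex | $O(\sqrt\kappa\log(1/\delta))$ | |

The lower bounds concern deterministic methods started at $(0,0)$, in a dimension that exceeds the number of function evaluations by at least $\kappa$. For the convex filter they require that all iterates be stored and that $\delta\le\kappa^{-3}$. For merit functions, the threshold on $\delta$ also depends on the initial penalty parameter.

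Thus the filter is compatible with acceleration and the other two tests are not. Line searches, second-order corrections and exact Hessians do not change this. The convex filter remains slow however its penalty parameters are chosen.

The upper bounds use known tools: bisection on the objective value [1, 14], acceleration with a line search [16], and Polyak-type steps, as in [5]. The lower bound uses a resisting oracle [15] with a locally smoothed maximum of affine functions [12]. Its dyadic indexing is that of [7]. The new ingredient is an adversary that charges a method in proportion to the amount by which it reduces the infeasibility prematurely.

Section 2 defines the model. Sections 3 and 4 give the upper bounds. Section 5 introduces the hard functions, section 6 proves the lower bound, and section 7 discusses its scope.

## 2. Three acceptance tests

A *method* is a deterministic procedure that knows $n,L,D,\varepsilon,\delta$. It may evaluate $c$ at any *trial point* in $\mathbb R^n\times[0,1]$. It may obtain derivatives at a trial point only if that point passes the acceptance test. The point then becomes the next *iterate* $(x_k,t_k)$, with infeasibility $h_k$.

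Iterate $0$ is the starting point, and each further iterate counts as one iteration. The method may return any point, whether or not it is an iterate.

Fix $q\in[1,2]$. The choice $q=1$ gives the exact penalty function, and $q=2$ gives the smooth merit function of [10]. The tests are as follows.

**(F)** *Filter.* For every $j<k$, either $t_k<t_j$ or $h_k<h_j$.

**(C)** *Convex filter.* There is $\theta\in[0,1]$, which may depend on $k$, such that

$$\theta t_k+(1-\theta)h_k^q\le\theta t_j+(1-\theta)h_j^q\qquad\text{for all } j<k .$$

**(M)** *Merit function.* We have

$$t_k+\rho_kh_k^q\le t_{k-1}+\rho_kh_{k-1}^q,$$

where the method chooses $\bar\rho\le\rho_1\le\rho_2\le\cdots$ and $\bar\rho>0$ is prescribed.

A method that decreases one fixed merit function passes (C), whatever its penalty parameter. We impose no margin or sufficient decrease in (C) and (M), which only strengthens the lower bound.

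## 3. The filter admits acceleration

The algorithm bisects on $t$. At each value it runs an accelerated method along which $c$ decreases.

**Algorithm 3.1.** *A filter method*

1. $t_{lo}\leftarrow0$; $t_{hi}\leftarrow1$; $\bar x\leftarrow0$; $\hat x\leftarrow$ the point returned by SOLVE$(1,\bar x)$.
2. WHILE $t_{hi}-t_{lo}>\delta$
   - 2.1. $t\leftarrow(t_{lo}+t_{hi})/2$; $y\leftarrow$ the point returned by SOLVE$(t,\bar x)$.
   - 2.2. IF the call succeeded, $t_{hi}\leftarrow t$ and $\hat x\leftarrow y$.
   - 2.3. ELSE $t_{lo}\leftarrow t$ and $\bar x\leftarrow y$.
3. Return $(\hat x,t_{hi})$.

The procedure SOLVE$(t,x)$ sets $z\leftarrow0$ and $r\leftarrow0$ and repeats the following steps, in which $c$ stands for $c(\cdot,t)$.

- S1. IF $c(x)\le\varepsilon$, return $x$ with success.
- S2. Find $y\in[x,z]$ with $c(y)\le c(x)$ and $c(y)\le\min_{[x,z]}c+\vartheta$, where $\vartheta=\min\{\varepsilon/4,\ \varepsilon^2/(8L\|z-x\|^2)\}$.
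- S3. IF $c(y)\le\varepsilon$, return $y$ with success.
- S4. Take $(y,t)$ as the next iterate; $g\leftarrow\nabla c(y)$; $r\leftarrow r+c(y)^2/\|g\|^2$, with $r=\infty$ if $g=0$.
- S5. IF $r>4D^2$, return $y$ with failure.
- S6. $z\leftarrow z-\dfrac{c(y)}{2\|g\|^2}\,g$; $x\leftarrow y-g/L$.

**Lemma 3.2.** *Suppose that A1–A3 hold. A call to SOLVE produces at most $1+\sqrt{8\kappa}$ iterates, along which $c$ strictly decreases. It can fail only if $t<t^*$.*

*Proof.* Write $c_i$ and $g_i$ for the value and gradient at the $i$-th iterate of the call. By S6 and S2, $c_{i+1}\le c_i-\|g_i\|^2/(2L)$. Hence

$$\frac1{c_{i+1}}-\frac1{c_i}\ge\frac{\|g_i\|^2}{2Lc_i^2}.$$

If there are $k+1$ iterates, then $\sum_{i\le k}\|g_i\|^2/c_i^2\le2L/\varepsilon$. Step S5 gives $\sum_{i\le k}c_i^2/\|g_i\|^2\le4D^2$. The Cauchy–Schwarz inequality yields $k^2\le8\kappa$.

Next, at S4 we have $g^T(z-y)\ge-\varepsilon/2$. Otherwise, by A2, a step from $y$ towards $z$ would reduce $c$ by more than $\vartheta$, contrary to S2.

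If $t\ge t^*$, then $c(x^*)\le0$, so convexity gives $g^T(y-x^*)\ge c(y)$. Therefore $g^T(z-x^*)\ge c(y)/2$. In particular $g\neq0$, and the update in S6 reduces $\|z-x^*\|^2$ by at least $c(y)^2/(4\|g\|^2)$. Since this quantity is initially at most $D^2$, the sum $r$ never exceeds $4D^2$. $\square$

**Theorem 3.3.** *Under A1–A3, Algorithm 3.1 returns an $(\varepsilon,\delta)$-solution in at most*

$$K=\big(1+\lceil\log_2(1/\delta)\rceil\big)\big(1+\sqrt{8\kappa}\big)$$

*iterations, with $O(K\log(\kappa K))$ function evaluations. All its iterates pass (F).*

*Proof.* By Lemma 3.2 the first call succeeds and $t_{lo}\le t^*$ throughout. This gives the iteration bound and the accuracy of the output.

Consider a new iterate, with objective value $t$, and an earlier iterate $j$.

- If $t_j>t$, the condition in (F) holds.
- If $t_j=t$, both belong to the same call, along which $h$ decreases.
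- If $t_j<t$, then $j$ is the starting point or belongs to a failed call. Each failed call starts from the last iterate of the preceding one, at a larger value of $t$. Hence $h_j\ge c(\bar x,t_{lo})>c(\bar x,t)$, and the new infeasibility is at most $c(\bar x,t)$.

It remains to count evaluations. All iterates satisfy $c\le LD^2$. So a gradient step that is not followed by success in S1 has length at most $\sqrt2D$. Also $\|z\|\le D\sqrt K$, by S5 and Cauchy–Schwarz. Thus the segments in S2 have length $O(DK)$.

It suffices to bracket a minimizer in a subsegment of length $\sqrt{2\vartheta/L}$ and take the best point evaluated, endpoints included. Golden section search does this with $O(\log(\kappa K))$ values. $\square$

The algorithm also tolerates a small margin. Suppose that $\partial c/\partial t\le-\sigma$. In the three cases above, $t$ drops by at least $\delta/2$, $h$ drops by a fraction at least $1/(8\kappa)$, or $h$ drops by at least $\sigma\delta/2$. So the envelope test "$h_k<(1-\gamma)h_j$ or $t_k<t_j-\gamma h_k$" holds whenever

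$$\gamma<\min\Big\{\frac1{8\kappa},\ \frac{\delta\min\{1,\sigma\}}{2LD^2}\Big\}.$$

On convex programs, a better choice of starting points makes the same algorithm acceptable to the convex filter.

**Theorem 3.4.** *Suppose that A1–A3 hold and that $c$ is jointly convex. Start each call SOLVE$(t,\cdot)$ at $\sum_j\alpha_jx_j$, where $\alpha$ minimizes $\sum_j\alpha_jh_j^q$ over all convex weights on the earlier iterates with $\sum_j\alpha_jt_j\le t$. Then the bounds of Theorem 3.3 hold and all iterates pass (C).*

*Proof.* The linear program is feasible because $t_0=0$. Let $u\le h_0^q$ be its value. By duality, there is $\rho\ge0$ with $u+\rho t\le h_j^q+\rho t_j$ for all earlier $j$.

The function $h^q$ is convex and nonincreasing in $t$, so $h^q\le u$ at the initial point of the call. Since $h$ decreases during the call, its iterates pass (C) with $\theta=\rho/(1+\rho)$. Lemma 3.2 and the evaluation count apply as before. $\square$

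## 4. The other tests admit the unaccelerated rate

**Theorem 4.1.** *Under A1–A3, there is a method that passes both (C) and (M) and returns an $(\varepsilon,\delta)$-solution in at most $80\kappa$ iterations. It uses $O(1+\log(1/\delta))$ function evaluations per iteration.*

*Proof.* The method keeps $\|x_k\|\le D$. At an iterate with $u=h_k>\varepsilon$, put

$$\alpha=\frac{u}{16LD^2},\qquad\Delta=\frac{\alpha u}5,\qquad Q(x)=u+\nabla_xc(x_k,t_k)^T(x-x_k)+\frac L2\|x-x_k\|^2 .$$

If the minimum of $Q$ over $\|x\|\le D$ is at most $u-\Delta$, move to the minimizer and keep $t$.

Otherwise, we claim that every $t'\ge t_k$ with $u':=c(x_k,t')\ge u-\Delta$ satisfies $t'<t^*$. Suppose not, and let $d=x^*-x_k$. We have

$$Q(x_k+\alpha d)>u-\Delta,\qquad Q(x_k+\alpha d)+Q(x_k-\alpha d)\le2u+\alpha u/4 .$$

Since $c(\cdot,t')$ is convex, is bounded above by $Q$, and is nonpositive at $x^*$,

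$$2u'\le c(x_k+\alpha d,t')+c(x_k-\alpha d,t')<(1-\alpha)u'+u+\Delta+\alpha u/4 .$$

This gives $\frac34\alpha u<(2+\alpha)\Delta\le\frac35\alpha u$, a contradiction.

In particular $c(x_k,1)<u-\Delta$. Bisection on $[t_k,1]$ then finds $t'<t''\le t'+\delta$ with $c(x_k,t')\ge u-\Delta>c(x_k,t'')$. Move to $(x_k,t'')$. By the claim, $t''\le t^*+\delta$.

In both cases the infeasibility drops by at least $u^2/(80LD^2)$. It therefore reaches $\varepsilon$ within $80\kappa$ iterations. The iterates pass (C) with $\theta=0$, and (M) with the constant parameter $\max\{\bar\rho,\,80\kappa/\varepsilon^q\}$. $\square$

## 5. A family of smooth maxima

Define $S(u)=0$ for $u\le0$, $S(u)=u^2/(1-u)$ for $0<u<1$, and $S(u)=+\infty$ for $u\ge1$. A *piece* is a function

$$\ell_j(x,t)=b_j-S(t-\tau_j)-a_jv_j^Tx,$$

with *height* $b_j$, *level* $\tau_j$, *slope* $a_j\ge1$ and *direction* $v_j$. The nonzero directions are orthonormal. A piece with $v_j=0$ and $a_j=1$ is a *floor*.

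A piece is *on its plateau* if $t\le\tau_j$, and *absent* if $t\ge\tau_j+1$. Every finite collection of pieces that we use contains the floor $\ell\equiv0$, of level $+\infty$. For such a collection, set

$$G(x,t)=\min_{\lambda\in\mathbb R}\Big\{\lambda+\sum_j\frac{(\ell_j(x,t)-\lambda)_+^2}{2a_j^2}\Big\}.$$

Let $\lambda=\lambda(x,t)$ be the minimizer. Piece $j$ is *active* if $\ell_j\ge\lambda$.

**Lemma 5.1.**

(i) *For every piece $j$,*

$$\ell_j-a_j^2\le\lambda\le G\le\lambda+\tfrac12\max_{i\text{ active}}a_i^2 .$$

(ii) *Near any point, $\lambda$ and $G$ depend only on the pieces active at that point. Adding a piece never lowers $G$.*

(iii) *$G$ is continuously differentiable and nonincreasing in $t$. It is convex in $x$, with a $1$-Lipschitz gradient.*

*Proof.* Put $\mu_j=(\ell_j-\lambda)_+/a_j^2$. The minimizer is the unique solution of $\sum_j\mu_j=1$, and $G=\lambda+\frac12\sum_ja_j^2\mu_j^2$. This gives (i). In particular $\lambda\ge-1$, so each piece is inactive near any point with $t=\tau_j+1$. Part (ii) follows from the continuity of $\lambda$ and the definition of $G$.

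By duality, $G$ is the maximum of $\sum_j\mu_j\ell_j-\frac12\sum_ja_j^2\mu_j^2$ over the simplex, taken over the pieces that are not absent. As a function of the numbers $\ell_j/a_j$, it is the conjugate of a $1$-strongly convex function. It is therefore convex with a $1$-Lipschitz gradient, and it is nondecreasing in each argument. The map $x\mapsto(\ell_j/a_j)_j$ is affine with linear part of norm at most one. This proves (iii). $\square$

We say that piece $j'$ *lies below* piece $j$ if

$$\tau_{j'}\le\tau_j\quad\text{and}\quad b_{j'}<b_j-a_j^2 .$$

By (i), $j'$ is then inactive at every point with $v_j^Tx=v_{j'}^Tx=0$.

## 6. Merit functions and the convex filter do not admit acceleration

**6.1. Normalization.** Let $\kappa\ge512$. Let $m$ be the largest integer with $256\,m\,2^m\le\kappa$, and put

$$N=2^m,\qquad H=7N,\qquad B=4N,\qquad T_0=320N^3,\qquad T=T_0+NB .$$

Then $N\ge2$, $N>\kappa/(512\log_2\kappa)$ and $T\le\kappa^3$.

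Set $\bar t=1$ for test (C), and $\bar t=\min\{1,\bar\rho\varepsilon^q/\kappa\}$ for test (M). We construct

$$c(x,t)=G(x,t)-\bar t\,t/T,\qquad0\le t\le T/\bar t,$$

and give the method the rescaled constraint

$$(x,t)\mapsto\frac\varepsilon N\,c\Big(\sqrt{LN/\varepsilon}\;x,\ \frac T{\bar t}\,t\Big). \tag{6.1}$$

By Lemma 5.1, (6.1) satisfies A1 and A2.

From now on we use the units of $c$. The feasibility tolerance is $N$, and $G-1\le c\le G$. Test (C) keeps its form. Test (M) keeps its form, with penalty parameters at least $T\kappa/N^q$.

The collection contains a floor of height $H+2$ and level $T_0$. All other pieces have height at most $H$. Thus $h_0=H+\frac32\le8N$.

The only property of the tests that we need is the following.

**Lemma 6.1.** *Suppose that the iterates pass (C) or (M). If $j<k$, $t_j\le T+1$, $t_k\ge T_0$ and $h_k\ge N$, then $h_k\le h_j+1$.*

*Proof.* For (C), comparison with iterate $0$ gives $\theta<1$ and $\theta/(1-\theta)\le h_0^q/T_0$. Comparison with iterate $j$ then gives

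$$h_k^q-h_j^q\le\frac{(8N)^q(4N^2+1)}{T_0}\le N^{q-1}.$$

For (M), put $\rho_0=\rho_1$. The sequence $h_i^q+t_i/\rho_i$ is nonincreasing, because $t_i\ge0$ and $\rho_i$ is nondecreasing. Hence

$$h_k^q-h_j^q\le\frac{(T+1)N^q}{T\kappa}\le N^{q-1}.$$

Finally, if $h_k\ge h_j$, then $h_k^q-h_j^q\ge N^{q-1}(h_k-h_j)$. $\square$

**6.2. The adversary.** The adversary builds the collection while the method runs.

A new piece that is not a floor is *hidden*: its direction is undecided, and values are computed with $v^Tx=0$. To *disclose* the piece is to choose its direction orthogonal to all earlier directions and to the $x$-components of all points evaluated so far.

Trial points are answered without any disclosure. At an iterate, all active hidden pieces are disclosed before the derivatives are returned. By Lemma 5.1(ii), these derivatives are then determined. No hidden piece is active when $t\le T_0$, since there $\lambda\ge H+1$.

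Call a piece *fresh* if it is hidden or has been disclosed since the last evaluation. Adding a hidden piece or a floor that lies below a fresh piece changes no earlier answer, because the new piece is inactive at all earlier points.

We use two kinds of pieces, *gates* and *traps*. For $0<i<N$, let $w(i)$ be the largest power of two dividing $i$, and let $w(0)=N$. Gate $i$ has

$$\text{height } H-5i,\qquad\text{level } T_0+(i+w(i))B,\qquad\text{slope }1 .$$

Define the set $\mathcal C(p)$ by $\mathcal C(p)=\emptyset$ for $p\ge N$, and $\mathcal C(p)=\{p\}\cup\mathcal C(p+w(p))$ otherwise. The dyadic intervals $[i,i+w(i))$, $i\in\mathcal C(p)$, partition $[p,N)$.

Suppose that $p<p'<N$ and that $p'$ belongs to the interval of $i\in\mathcal C(p)$. Then $\mathcal C(p')$ contains every element of $\mathcal C(p)$ that is at least $p'$. Its other elements exceed $i$, and their intervals are contained in that of $i$. So their gates lie below gate $i$.

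The adversary works in *rounds*. It keeps an index $s$, fixed during a round, an index $p$, and a scale $\beta$.

**Algorithm 6.2.** *The adversary*

1. Start with the two floors and gate $0$. Set $s\leftarrow0$, $p\leftarrow0$, and call EXTEND$(1)$.
2. After answering each iterate:
   - 2.1. IF it activated a previously hidden gate, let $i$ be the largest such gate and call EXTEND$(i-s)$.
   - 2.2. ELSE IF no trap is hidden, end the round. Start the next one with $s\leftarrow p$ and EXTEND$(1)$.

The procedure EXTEND$(\beta)$ records the scale $\beta$ and performs two steps.

- E1. Add $\beta$ traps of height $H-5s-2\beta$ and slope $\sqrt\beta$. Give them the $\beta$ largest unused levels of the form $T_0+(s+1)B-l$, $l=1,2,\dots$
- E2. Let $P$ be the least power of two with $P\ge\beta$, and $p'$ the least multiple of $P$ with $p'\ge s+2\beta$. Add the gates in $\mathcal C(p')\setminus\mathcal C(p)$. Disclose the hidden gates with index less than $p'$, and set $p\leftarrow p'$.

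The idea is that a method can reach a gate far beyond $s$ only at a point of low infeasibility. Lemma 6.1 then keeps it off the plateaus of the traps, so it can discover them only one at a time.

**Lemma 6.3.** *As long as no round has ended with $p\ge N$, the following statements hold.*

(a) *We have $s+2\beta\le p<s+4\beta$. The hidden pieces are the gates in $\mathcal C(p)$ and some traps of the current round, including its trap of lowest level.*

(b) *Every piece added by EXTEND lies below a fresh piece.*

(c) *If $\beta\ge2$, the only hidden trap that the next iterate can activate is the one of highest level.*

*Proof.* We argue by induction on the steps of the adversary. The bounds on $p$ follow from E2.

Hidden gates have index at least $s+2\beta$, so each call in step 2.1 at least doubles the scale. A round therefore has fewer than $2\beta$ traps. Also $s+\beta\le N$. Hence every trap $j$ of the current round satisfies

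$$b_j-a_j^2\ge H-5s-3\beta\ge2N,\qquad\tau_j\ge T_0+sB+4 . \tag{6.2}$$

We first prove (b). A new gate lies below a gate of $\mathcal C(p)$, as noted above. The first trap of a round lies below gate $s$. Suppose that the scale grows from $\beta'$ to $\beta\ge2\beta'$. The new traps lie below the previous trap of lowest level, because $2\beta>3\beta'$. By (a), all the pieces used here are fresh.

To prove (c), let $j$ be the iterate that raised the scale from $\beta'$ to its current value $\beta$. Gate $s+\beta$ was active there, so $t_j<T+1$ and $\lambda\le H-5s-5\beta$.

The trap of lowest level was then hidden. On its plateau it would have forced $\lambda\ge H-5s-3\beta'$. So $t_j$ exceeds its level, and all traps of earlier rounds are absent at $t_j$. Every active piece thus has squared slope at most $\beta'\le\beta/2$. Lemma 5.1(i) gives

$$h_j\le H-5s-\tfrac{19}4\beta .$$

Now let a later iterate $k$ of this round activate a hidden trap. Then $t_k>T_0$. If some hidden trap were on its plateau, (6.2) would give

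$$h_k\ge H-5s-3\beta-1\ge\max\{N,\ h_j+\tfrac52\},$$

contrary to Lemma 6.1. So $t_k$ exceeds the level of every hidden trap. These levels are distinct integers, so all hidden traps except the highest are absent. This proves (c).

For (a), the statement on gates follows from E2. The trap of lowest level is the last to be disclosed, by (c) if $\beta\ge2$ and trivially if $\beta=1$. When it is disclosed, step 2.1 or step 2.2 immediately adds hidden traps. $\square$

**Lemma 6.4.** *No round ends with $p\ge N$ during the first $N/4$ iterations. Up to that time, at most $4N$ gates and traps are created.*

*Proof.* A round that ends with scale $\beta$ contains at least $\beta$ iterations. This is clear for $\beta=1$. For $\beta\ge2$, it follows from Lemma 6.3(c), applied to the $\beta$ traps added last.

The round advances the index from $s$ to $p<s+4\beta$. Advancing from $0$ to at least $N$ therefore takes more than $N/4$ iterations.

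A finished round has fewer than $2\beta\le p-s$ traps, so the finished rounds have fewer than $N$ traps in total. The current round has fewer than $2N$ traps, and there are at most $N$ gates. $\square$

**6.3. The problem has a solution of small norm.** Stop the method when it returns a point, or when it asks for more than $N/4$ iterations. Let $s$ be the current index and $\tau$ the lowest level of a trap in the current round. That trap is hidden.

Add a floor of height $3$ and level $\tau-2$. By (6.2) it lies below that trap, so no earlier answer changes. Then disclose all hidden pieces, choosing their directions orthogonal also to the returned $x$, if there is one. This completes the definition of $c$.

**Lemma 6.5.** *The resulting problem has a solution with $t^*\le\tau-1$ and $\|x^*\|^2\le256\,mN^2$.*

*Proof.* The last floor gives $c\ge1$ for $t\le\tau-2$. Let $J$ be the set of gates and traps that are not absent at $t=\tau-2$. By (6.2), $J$ consists of the traps of the current round and of gates $i$ with $i+w(i)>s$.

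We claim that every gate created satisfies $i<s+3w(i)$. This holds for gate $0$. In E2,

$$p'-s<2\beta+P\le3P\le3w(p')$$

whenever $p'<N$. If $i>0$ satisfies the claim and $i'=i+w(i)<N$, then $i'-s<4w(i)\le2w(i')$. So the claim holds on all of $\mathcal C(p')$. It persists because $s$ never decreases.

A gate $i>0$ in $J$ with $w(i)=w$ is thus an odd multiple of $w$ in $(s-w,\,s+3w)$. There are at most two such numbers for each $w$, so $J$ has at most $2m+1$ gates.

The round has used at most $m$ scales. The traps of each scale contribute exactly $1$ to $\sum_j a_j^{-2}$. Hence $\sum_{j\in J}a_j^{-2}\le3m+1\le4m$, and

$$x^*=(H+1)\sum_{j\in J}\frac{v_j}{a_j}$$

satisfies $\|x^*\|^2\le256\,mN^2$.

For $t\ge\tau-2$, every gate and trap has $\ell_j(x^*,t)\le-1\le\lambda$. So $G(x^*,t)$ equals the value produced by the floors alone. By Lemma 5.1(ii), $x^*$ minimizes $c(\cdot,t)$ for all such $t$.

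At $t=\tau-1$ the only floor present is $\ell\equiv0$, so $G(x^*,t)=-\frac12$. Therefore the least $t\ge\tau-2$ with $c(x^*,t)\le0$ is the optimal value, and it is at most $\tau-1$. $\square$

We can now state the main result.

**Theorem 6.6.** *Let $\kappa\ge512$ and $q\in[1,2]$. Consider a deterministic method in dimension $n$, started at $(0,0)$, that evaluates $c$ at no more than $n-\kappa$ points. Suppose that either*

- *it uses test (C) and $\delta\le\kappa^{-3}$, or*
- *it uses test (M) and $\delta\le\kappa^{-3}\min\{1,\bar\rho\varepsilon^q/\kappa\}$.*

*Then there is a problem satisfying A1–A3 on which the method either fails to return an $(\varepsilon,\delta)$-solution or performs more than*

$$\frac{\kappa}{2048\log_2\kappa}$$

*iterations. This remains true if, at each iterate, the method receives all derivatives of $c$ that exist there.*

*Proof.* Run Algorithm 6.2 and complete the problem as in section 6.3. By Lemma 6.4, at most $4N\le\kappa-1$ directions are needed, so the orthogonal choices are possible.

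By Lemma 6.3(b) and Lemma 5.1(ii), the final function agrees with every value returned. It also agrees, in a neighborhood of each iterate, with the function used to answer there. So the method behaves on the final problem exactly as it did against the adversary.

After the rescaling (6.1), Lemma 6.5 gives $\|x^*\|^2\le256\,mN\varepsilon/L\le D^2$. The initial infeasibility is at most $8\varepsilon\le LD^2$. Thus A3 holds.

If the method asks for more than $N/4$ iterations, we are done, because $N/4>\kappa/(2048\log_2\kappa)$.

Otherwise it returns a point $(x,t)$. In the units of $c$, the objective tolerance is $\delta T/\bar t\le1$. So an approximate solution must have $t\le\tau$. But then the trap of level $\tau$ is on its plateau, and its direction is orthogonal to $x$. By (6.2), $c(x,t)\ge2N-1>N$, which exceeds the feasibility tolerance. $\square$

Two further features of these problems are worth recording. First, they satisfy $\partial c/\partial t\le-\varepsilon/N$. Algorithm 3.1 is therefore fast on them even with a polynomially small filter margin.

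Second, at the starting point $\nabla_xc=0$ and $\partial c/\partial t=-\varepsilon/N$, so the least-squares multiplier there is $N/\varepsilon$. Suppose that a method uses (M) with $q=1$ and takes $\rho_1$ at least as large as this estimate. With $\bar t=1$, the proof of Lemma 6.1 again gives $h_k-h_j\le1$. Theorem 6.6 thus holds for this rule whenever $\delta\le\kappa^{-3}$.

## 7. Conclusions

Take $L=D=1$ and $\delta=\varepsilon^3$. A filter method solves (1.1) in $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ iterations. In high dimension, every deterministic method using test (C) needs $\Omega(\varepsilon^{-1}/\log(1/\varepsilon))$, and $O(\varepsilon^{-1})$ suffices. The tolerance that the convex filter gives up is therefore worth a nearly quadratic factor on quasiconvex programs. On jointly convex programs, Theorem 3.4 shows that this gap disappears.

The results compare tests, not existing codes, and they have the following limits.

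- The fast method is a bisection scheme and needs a small filter margin. We make no claim about the speed of standard filter SQP steps.
- The lower bound requires every derivative evaluation to occur at an accepted point. It does not cover watchdog steps [3], or restoration phases whose inner points are untested.
- Test (C) stores every iterate, whereas the algorithm of [10] stores only some of them.
- The lower bound concerns the problem as posed, from the given starting point. Restarts and reformulations with slack variables are outside the model.

It remains open whether the logarithm in Theorem 6.6 can be removed, and whether the gap persists for randomized methods.
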